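# SHARP LINESEARCH AND STEPSIZE CONDITIONS FOR A HALPERN FORWARD-BACKWARD METHOD FOR SPLIT MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Abass, Aremu, Oyewole, Mebawondu and Narain reuses its linesearch stepsize as the parameter of a product of proximal operators. Their convergence theorem assumes that these stepsizes stay away from zero. We show that this assumption can be dropped for all gradients with a given concave modulus of continuity $\omega$ exactly when $\omega$ is Lipschitz. We then add an absolute tolerance $\rho_n$ to the linesearch test. Suppose that $\rho_n>0$ is nonincreasing and that the Halpern weights $\beta_n$ have $1/\beta_{n+1}-1/\beta_n$ bounded above. The method converges to the solution nearest the anchor, on every problem with modulus $\omega$, if and only if $\rho_n^2=o(\beta_n)$ and $\beta_n=o(\rho_n/\omega(\rho_n))$. For the same weights, a global modulus, and nonincreasing stepsizes $\lambda_n$ fixed in advance, the exact conditions are $\beta_n=o(\lambda_n)$ and $\lambda_n=o(\sqrt{\beta_n}/\omega(\sqrt{\beta_n}))$.

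**MSC.** 47H09, 47J25, 65K05, 90C25.

**Keywords.** Split minimization problem, forward-backward method, Halpern iteration, linesearch, modulus of continuity, counterexample.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator and $S:H_2\to H_2$ a nonexpansive mapping. Given convex functions $f,g$ on $H_1$, with $f$ differentiable, and convex functions $h_1,\dots,h_m$ on $H_2$, we consider the problem

$$\text{find } z\in\operatorname{argmin}(f+g)\ \text{ such that }\ Az\in\operatorname{Fix}(S)\cap\bigcap_{j=1}^m\operatorname{argmin}h_j. \tag{1}$$

Its solution set is denoted by $\Gamma$.

When there is no condition on $Az$, the solution nearest to a given anchor $u$ can be sought by combining the forward-backward step with Halpern's iteration [8]:

$$x_{n+1}=\beta_nu+(1-\beta_n)\operatorname{prox}_{\lambda_ng}\big(x_n-\lambda_n\nabla f(x_n)\big). \tag{2}$$

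Lin and Takahashi [10] proved strong convergence of a viscosity form of (2) for Lipschitz gradients. Bello Cruz and Nghia [6] chose $\lambda_n$ by backtracking, and obtained weak convergence of the unanchored method when $\nabla f$ is uniformly continuous on bounded sets. Kankam and Cholamjiak [9] gave a strongly convergent linesearch method of this kind.

For the full problem (1), Abass *et al.* [1] combined the linesearch of [6] with inertia and with a self-adaptive stepsize of the type studied in [11]. Put $T_\lambda=S\operatorname{prox}_{\lambda h_m}\cdots\operatorname{prox}_{\lambda h_1}$.

**Algorithm 1** ([1]). Fix $\sigma>0$, $\mu\in(0,1)$, $\delta\in(0,\frac12)$, $\theta\ge0$ and $u,x_0,x_1\in H_1$.

*Step 1.* Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* For a trial value $\lambda$, compute

$$r=(I-T_\lambda)Au_n,\qquad y=u_n-\frac{\|r\|^2}{2\|A^*r\|^2}A^*r,\qquad w=\operatorname{prox}_{\lambda g}\big(y-\lambda\nabla f(y)\big), \tag{3}$$

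with $y=u_n$ if $r=0$.

*Step 3.* Let $\lambda_n$ be the first of the trial values $\sigma,\sigma\mu,\sigma\mu^2,\dots$ for which

$$\lambda\|\nabla f(w)-\nabla f(y)\|\le\delta\|w-y\|, \tag{4}$$

and let $y_n,w_n$ be the corresponding points.

*Step 4.* Put $x_{n+1}=\beta_nu+(1-\beta_n)w_n$.

The strong convergence theorem of [1] does not assume that $\nabla f$ is Lipschitz. It does require $\inf_n\lambda_n>0$, although $\lambda_n$ is an output of the linesearch. This matters because the test (4) measures only the variation of $\nabla f$, while its outcome also decides how strongly the functions $h_j$ act. We determine when this requirement can be removed and what can replace it.

Several related facts are known. Backtracking stepsizes can tend to zero for non-Lipschitz gradients [6]. Atenas *et al.* [3, Example 3.9] show that a primal-dual method with a purely primal test can converge to a point that is not a solution. The preprint [16] studies thresholds for prescribed resolvent parameters that tend to zero in viscosity iterations; for proximal mappings they involve the ratio $\beta_n/\lambda_n$. In our notation, the iterative regularization of Bakushinskii and Polyak [4] assumes $\beta_n=o(\lambda_n)$ and $\lambda_n^2=o(\beta_n)$, among other conditions. Allowing an absolute error in a backtracking test is an idea of Nesterov [14], building on [7].

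Thus neither the role of $\beta_n/\lambda_n$ nor the use of a tolerance is new. What we add are the exact conditions and the examples that prove their necessity. Below, $\omega$ is a concave modulus of continuity of $\nabla f$, up to a constant factor, and convergence means strong convergence to $P_\Gamma u$ on every problem of the class.

- Without the requirement $\inf_n\lambda_n>0$, Algorithm 1 converges if and only if $\omega$ is Lipschitz. For any other modulus, its linesearch can be made to return any prescribed sequence of trial values (Theorem 11 and Corollary 12).
- Replace the right side of (4) by $\max\{\delta\|w-y\|,\rho_n\}$. If $\rho_n>0$ is nonincreasing and $1/\beta_{n+1}-1/\beta_n$ is bounded above, the method converges if and only if
$$\rho_n^2=o(\beta_n)\qquad\text{and}\qquad\beta_n=o\big(\rho_n/\omega(\rho_n)\big).$$
Both conditions are already necessary in $\mathbb R^2$ (Theorem 15).
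- The choice $\rho_n=\beta_n$ works whenever $f$ is finite and $\nabla f$ is uniformly continuous on bounded sets. It needs no knowledge of $\omega$ or $\|A\|$ (Corollary 16).
- Suppose that the modulus holds globally, that the stepsizes are prescribed and nonincreasing, and that $1/\beta_{n+1}-1/\beta_n$ is bounded above. Then convergence holds if and only if
$$\beta_n=o(\lambda_n)\qquad\text{and}\qquad\lambda_n=o\big(\sqrt{\beta_n}/\omega(\sqrt{\beta_n})\big).$$
The second condition is weaker than $\lambda_n^2=o(\beta_n)$. Both conditions are necessary even for (2) with $g=0$ (Theorem 18).

Section 4 gives two explicit planar examples, one for each way in which convergence can fail.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, $P_C$ is the metric projection onto $C$, and $s^+=\max\{s,0\}$. If $h$ is proper, lower semicontinuous and convex and $p=\operatorname{prox}_{\lambda h}v$, then $(v-p)/\lambda\in\partial h(p)$. Consequently (see [5])

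$$\|p-z\|^2\le\|v-z\|^2-\|p-v\|^2-2\lambda\big(h(p)-h(z)\big),\qquad z\in\operatorname{dom}h. \tag{5}$$

**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Lipschitz* if $\omega(d)/d$ is bounded.

A modulus is subadditive, and $\omega(d)/d$ is nonincreasing. Hence

$$\frac{\omega(\rho)}{\rho}\min\{d,\rho\}\le\omega(d)\le\frac{\omega(\rho)}{\rho}\max\{d,\rho\},\qquad d\ge0,\ \rho>0. \tag{6}$$

Throughout the paper, $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$.

**Lemma 3** ([15]). *If $a_n\ge0$, $a_{n+1}\le(1-\beta_n)a_n+\beta_nd_n$ and $\limsup d_n\le0$, then $a_n\to0$.*

**Lemma 4** ([5]). *If $S$ is nonexpansive on a Hilbert space, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $Sv=v$.*

Some of our necessity results assume that, for some $K>0$,

$$\frac1{\beta_{n+1}}-\frac1{\beta_n}\le K\qquad\text{for all }n. \tag{R}$$

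This holds for $\beta_n=(n+1)^{-b}$ with $0<b\le1$, and for the weights $1/(2n+3)$ used in [1].

**Lemma 5.** *Assume* (R).

(i) *For every $N$, $\ \liminf_n\beta_n\sum_{k=N}^n\prod_{i=k}^n(1-\beta_i)^2>0$.*

(ii) *Let $n_k\to\infty$, $b_k=\beta_{n_k}$ and $W_k=\{n:n_k<n\le n_k+1/(Kb_k)\}$. Then $\beta_n\ge b_k/2$ on $W_k\cup\{n_k\}$. Suppose also that $0<\lambda_n\le Cb_k$ on $W_k$ for all $k$, and that a real sequence satisfies*

$$t_{n+1}-t_n\ge\beta_n(1-t_n)-\lambda_n|t_n|\qquad\text{for all }n. \tag{7}$$

*Then $t_n\not\to0$.*

*Proof.* (i) Call the sum $Q_n$ and put $Q_{N-1}=0$, so that $Q_n=(1-\beta_n)^2(Q_{n-1}+1)$. Let $c=\min\{\beta_N,1/(K+2)\}$. It suffices to show that $Q_{n-1}+1\ge c/\beta_n$ for $n\ge N$. This is true for $n=N$. If it is true for $n$, then

$$Q_n+1\ge c\Big(\frac1{\beta_n}-2\Big)+1\ge\frac c{\beta_{n+1}}-c(K+2)+1\ge\frac c{\beta_{n+1}}.$$

(ii) On $W_k\cup\{n_k\}$, condition (R) gives $1/\beta_n\le2/b_k$. Suppose that $t_n\to0$. For large $k$, the right side of (7) is at least $b_k/4$ on $W_k$, and $W_k$ has at least $1/(2Kb_k)$ elements. So $t_n$ increases by at least $1/(8K)$ across $W_k$, a contradiction. □

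## 3. MAIN RESULTS

We work under the following assumptions.

1. The operator $A\ne0$ is bounded and linear, and $S$ is nonexpansive. The functions $g,h_1,\dots,h_m$ are proper, lower semicontinuous and convex, and $\Gamma\ne\emptyset$.
2. The function $f:H_1\to\mathbb R$ is convex and Fréchet differentiable. Its gradient is uniformly continuous, and hence bounded, on every ball.
3. The inertial bounds satisfy $0\le\epsilon_n=o(\beta_n)$.

The set $\Gamma$ is closed and convex. We write $F=f+g$ and add constants so that $\min F=\min h_j=0$.

Let $\mathcal P$ be the class of all problems satisfying assumptions 1 and 2. A problem belongs to $\mathcal P_\omega$ if for every bounded set $B$ there is $L>0$ such that

$$\|\nabla f(x)-\nabla f(x')\|\le L\,\omega(\|x-x'\|),\qquad x,x'\in B. \tag{8}$$

It belongs to $\mathcal P^{\rm gl}_\omega$ if (8) holds with $B=H_1$. By (6), a problem with a Lipschitz gradient belongs to every $\mathcal P_\omega$.

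**Algorithm 6.** Given tolerances $\rho_n\ge0$, run Algorithm 1 with (4) replaced by

$$\lambda\|\nabla f(w)-\nabla f(y)\|\le\max\{\delta\|w-y\|,\rho_n\}. \tag{9}$$

No lower bound on $\lambda_n$ is assumed.

We say that the method *converges on a class* if all linesearches stop and $x_n\to P_\Gamma u$, for every problem in the class, all $u,x_0,x_1$, and all admissible $\theta_n$. The counterexamples of this section use the admissible choice $\theta_n=0$.

**Remark 7.** We take $f$ differentiable on all of $H_1$ because $y$ need not lie in $\operatorname{dom}g$. In [1], $\lambda_n$ enters $y_n$ before the linesearch has determined it, so we recompute $y$ for each trial. In our examples the outcome of the test does not depend on the parameter used in $T_\lambda$. The small stepsizes are therefore not caused by this reading.

We begin with the sufficient conditions. The estimates follow those of [1, 6].

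**Lemma 8.** *Let $z\in\Gamma$ and $0<\lambda\le\sigma$. Then the points in* (3) *are well defined and $\|y-z\|\le\|u_n-z\|$. Put $v^0=Au_n$, $v^j=\operatorname{prox}_{\lambda h_j}v^{j-1}$ and*

$$G=\|y-u_n\|^2+\|w-y\|^2+F(w)+\sum_{j=1}^m\big(\|v^j-v^{j-1}\|^2+h_j(v^j)\big).$$

*There is $c>0$, depending only on $\sigma$, $\delta$ and $\|A\|$, such that* (9) *implies*

$$\|w-z\|^2\le\|u_n-z\|^2-c\lambda G+\frac{\rho_n^2}{2\delta}. \tag{10}$$

*Proof.* Let $D=\sum_j(\|v^j-v^{j-1}\|^2+2\lambda h_j(v^j))$. By (5) and nonexpansiveness of $S$,

$$\|v^0-r-Az\|^2=\|Sv^m-Az\|^2\le\|v^0-Az\|^2-D.$$

That is, $2\langle A^*r,u_n-z\rangle\ge\|r\|^2+D$. Hence $r=0$ implies $D=0$, and $r\ne0$ implies $A^*r\ne0$.

If $r\ne0$, the number $\gamma=\|r\|^2/(2\|A^*r\|^2)$ satisfies $\gamma\ge1/(2\|A\|^2)$ and $\|y-u_n\|^2=\gamma\|r\|^2/2$. Expanding $\|y-z\|^2$, we obtain in both cases

$$\|y-z\|^2\le\|u_n-z\|^2-\|y-u_n\|^2-\frac D{2\|A\|^2},\qquad\|r\|\le2\|A\|\,\|y-u_n\|. \tag{11}$$

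Next, convexity gives

$$\begin{aligned}
g(w)-g(z)&\le\langle\lambda^{-1}(y-w)-\nabla f(y),w-z\rangle,\\
f(y)-f(z)&\le\langle\nabla f(y),y-z\rangle,\\
f(w)-f(y)&\le\langle\nabla f(w),w-y\rangle.
\end{aligned}$$

Add these inequalities and multiply by $2\lambda$. With $d=\|w-y\|$, this yields

$$\|w-z\|^2\le\|y-z\|^2-d^2-2\lambda F(w)+2\lambda\|\nabla f(w)-\nabla f(y)\|\,d.$$

By (9), the last term is at most $2\delta d^2+\rho_n^2/(2\delta)$. Now (10) follows from (11), $1-2\delta>0$ and $\lambda/\sigma\le1$. □

**Theorem 9.** *Let the stepsizes $\lambda_n\in(0,\sigma]$ be chosen in any way such that* (9) *holds for all large $n$. If $\rho_n^2=o(\beta_n)$, then $\{x_n\}$, $\{u_n\}$ and $\{w_n\}$ are bounded. If moreover $\beta_n=o(\lambda_n)$, then $x_n\to P_\Gamma u$.*

*Proof.* Let $z=P_\Gamma u$ and $a_n=\|x_n-z\|^2$. We have

$$\|u_n-z\|^2\le(1+\beta_n/2)a_n+(1+2/\beta_n)\epsilon_n^2.$$

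Convexity of the squared norm and (10) give $a_{n+1}\le(1-\beta_n/2)a_n+O(\beta_n)$. So $\{x_n\}$ is bounded, and hence so are $\{u_n\}$ and $\{w_n\}$.

It follows that $\|u_n-z\|^2\le a_n+o(\beta_n)$. Expanding the square in Step 4 and using (10), we get

$$a_{n+1}\le(1-\beta_n)(a_n+\beta_nd_n)+o(\beta_n),\qquad d_n=2\langle u-z,w_n-z\rangle-c\frac{\lambda_n}{\beta_n}G_n.$$

By Lemma 3 it suffices to prove $\limsup d_n\le0$.

Suppose that $d_n\ge\varepsilon>0$ along a subsequence. We may assume that $w_n\rightharpoonup p$ along it. Then $G_n=O(\beta_n/\lambda_n)\to0$, so $u_n\rightharpoonup p$ and $v_n^j\rightharpoonup Ap$ for each $j$. Weak lower semicontinuity gives $F(p)=h_j(Ap)=0$. By (11),

$$v_n^m-Sv_n^m=r_n+v_n^m-v_n^0\to0,$$

so $Ap\in\operatorname{Fix}(S)$ by Lemma 4. Thus $p\in\Gamma$, and $\varepsilon\le2\langle u-z,p-z\rangle\le0$, a contradiction. □

**Lemma 10.** *While $u_n$ ranges over a bounded set, all trial points $y,w$ lie in a bounded set $B$. Moreover:*

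(i) *If $\rho_n>0$, the linesearch stops. If also* (8) *holds on $B$, then*
$$\lambda_n\ge\min\Big\{\sigma,\frac{\mu\delta\rho_n}{L\omega(\rho_n)}\Big\}.$$

(ii) *If $\nabla f$ is $L$-Lipschitz on $B$, the linesearch stops for every $\rho_n\ge0$, and $\lambda_n\ge\min\{\sigma,\mu\delta/L\}$.*

*Proof.* Let $z\in\Gamma$. The points $y$ are bounded by Lemma 8. Since $z=\operatorname{prox}_{\lambda g}(z-\lambda\nabla f(z))$,

$$\|w-z\|\le\|y-z\|+\sigma\|\nabla f(y)-\nabla f(z)\|.$$

So the points $w$ are bounded too, and the left side of (9) is $O(\lambda)$. This gives termination when $\rho_n>0$.

Under (8), inequality (6) shows that every $\lambda\le\delta\rho_n/(L\omega(\rho_n))$ passes the test. In case (ii), every $\lambda\le\delta/L$ passes. □

We now turn to the counterexamples. Several of them use the following data on $H_1=H_2=\mathbb R^2$, whose points we write as $(s,t)$:

$$A=I,\quad m=1,\quad g=0,\quad h_1(s,t)=\tfrac12t^2,\quad f(s,t)=\phi(s),\quad S(s,t)=(2\psi(s)-s,\,t). \tag{12}$$

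Here $\phi$ is convex and $C^1$ with $\phi'(0)=0$, and $\psi$ is nondecreasing and $1$-Lipschitz with $\psi(0)=0$. Then $S$ is nonexpansive and $0\in\Gamma$. For $u_n=(s,t)$, formula (3) becomes

$$y=\big(\psi(s),(1-\kappa(\lambda))t\big),\qquad w=y-\lambda\big(\phi'(\psi(s)),0\big),\qquad\kappa(\lambda)=\frac\lambda{2+2\lambda}.$$

Write $x_n=(s_n,t_n)$. If $\theta_n=0$ and the second coordinate of $u$ is $1$, then

$$t_{n+1}=\beta_n+(1-\beta_n)(1-\kappa(\lambda_n))t_n. \tag{13}$$

In particular, (7) holds.

**Theorem 11.** *Let $\omega$ be a modulus that is not Lipschitz, and let $\{\tau_n\}$ be any sequence in $\{\sigma,\sigma\mu,\sigma\mu^2,\dots\}$. There is a problem* (12) *with $S=I$, $\Gamma=(-\infty,0]\times\{0\}$ and $|\phi'(s)-\phi'(s')|\le\omega(|s-s'|)$ on $\mathbb R$, for which Algorithm 1 with $u=(0,1)$, $x_1=(1,0)$ and $\theta_n=0$ returns*

$$\lambda_n=\tau_n\qquad\text{for every }n.$$

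*If $\tau_n=o(\beta_n)$, then $x_n\to u\notin\Gamma$.*

*Proof.* Take $\psi(s)=s$, $s_1=1$ and $p_0=1$. Given $s_n>0$, choose $p_n>0$ so small that

$$p_n\le\frac{p_{n-1}}2,\qquad\frac{\tau_np_n}\mu\le\beta_ns_n,\qquad p_n\le2^{-n}\omega(l_n),\quad\text{where }l_n=\Big(\frac1\mu-1\Big)\tau_np_n.$$

The last condition can be met because $\omega(d)/d\to\infty$ as $d\downarrow0$. Put $s_{n+1}=(1-\beta_n)(s_n-\tau_np_n)$. Then

$$0<s_{n+1}<(1-\beta_n)s_n\le s_n-\tau_np_n/\mu, \tag{14}$$

and in particular $s_n\to0$.

Let $\chi_n$ increase affinely from $0$ to $1$ on the interval $[s_n-\tau_np_n/\mu,\ s_n-\tau_np_n]$, which has length $l_n$, and be constant on either side of it. Define $\phi$ by

$$\phi(0)=0,\qquad\phi'=\sum_{n\ge1}(p_n-p_{n+1})\chi_n.$$

Then $\phi'$ is nondecreasing and vanishes exactly on $(-\infty,0]$. Over a distance $d$, the $n$-th term changes by at most $p_n\min\{d/l_n,1\}$. By (6) this is at most $2^{-n}\omega(d)$, so $\phi'$ has modulus $\omega$.

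By (14), $\phi'=p_n$ on $[s_n-\tau_np_n,s_n]$, and $\phi'\le p_n/2$ on $(-\infty,s_n-\tau_np_n/\mu]$. Suppose that the first coordinate of $x_n$ is $s_n$. For a trial value $\lambda\ge\tau_n/\mu$, the left side of (4) is at least $\lambda p_n/2$ and the right side is $\delta\lambda p_n$. That trial is rejected. For $\lambda=\tau_n$ the left side is zero. Hence $\lambda_n=\tau_n$, and the first coordinate of $x_{n+1}$ is $s_{n+1}$. The first assertion follows by induction.

Finally, (13) gives $t_n\in[0,1]$ and $1-t_{n+1}\le(1-\beta_n)(1-t_n)+\tau_n$. If $\tau_n=o(\beta_n)$, then $t_n\to1$ by Lemma 3. □

**Corollary 12.** *Algorithm 1, with no lower bound assumed on $\lambda_n$, converges on $\mathcal P_\omega$ if and only if $\omega$ is Lipschitz.*

*Proof.* Necessity follows from Theorem 11. If $\omega$ is Lipschitz, each linesearch stops by Lemma 10, and the iterates are bounded by Theorem 9. Lemma 10(ii) then gives $\inf_n\lambda_n>0$, and Theorem 9 gives convergence. □

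The next two propositions show that a positive tolerance can be neither too small nor too large.

**Proposition 13.** *Assume* (R), *let $\omega$ be a modulus, and let $\rho_n>0$ be nonincreasing. If $\beta_n\omega(\rho_n)/\rho_n\not\to0$, there is a problem* (12) *in $\mathcal P_\omega^{\rm gl}$ with $\Gamma=\{0\}$, and a run of Algorithm 6 on it, such that $x_n\not\to0$.*

*Proof.* For some $C$, the inequality $\rho_n\le C\beta_n\omega(\rho_n)$ holds for infinitely many $n$. Since $d/\omega(d)$ is positive and nondecreasing, $\rho_n\to0$ along these indices. Hence $\rho_n/\beta_n\to0$ along them as well.

Define $\bar s_1=0$ and $\bar s_{n+1}=\beta_n+\bar s_n/2$, so that $\bar s_n\to0$. Among the indices above, choose $n_1<n_2<\cdots$ such that $a_k=\rho_{n_k}$ and $b_k=\beta_{n_k}$ satisfy

$$a_k\le\frac{b_k}{16},\qquad b_{k+1}\le\frac{b_k}4,\qquad\bar s_n\le\frac{b_k}8\quad\text{for }n\ge n_{k+1}.$$

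Let $\psi$ be the continuous function that is affine on each $[b_k/8,b_k/4]$ and satisfies

$$\psi=0\ \text{ on }(-\infty,0],\qquad\psi=a_{k+1}\ \text{ on }[b_{k+1}/4,b_k/8],\qquad\psi=a_1\ \text{ on }[b_1/4,\infty).$$

Its slopes lie in $[0,\frac12]$, so $0\le\psi(s)\le s^+/2$. Take $\phi'(s)=\omega(s^+)$. The problem lies in $\mathcal P^{\rm gl}_\omega$, and $\Gamma=\{0\}$. Run the method with $u=(1,1)$, $x_1=0$ and $\theta_n=0$.

Put $\eta_n=\psi(s_n)\ge0$ and $d_n=\|w_n-y_n\|=\lambda_n\omega(\eta_n)$. If $d_n>\eta_n$, then $\nabla f(w_n)=0$. The left side of (9) then equals $d_n>\delta d_n$, which forces $d_n\le\rho_n$. Thus in all cases

$$\lambda_n\omega(\eta_n)\le\max\{\eta_n,\rho_n\}. \tag{15}$$

Since $s_{n+1}=\beta_n+(1-\beta_n)(\eta_n-d_n)$, it follows that

$$\beta_n-\rho_n\le s_{n+1}\le\beta_n+s_n^+/2.$$

In particular, $s_n\le\bar s_n$ for all $n$.

Let $k\ge2$ and $n\in W_k$, in the notation of Lemma 5. Then

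$$b_k/4\le b_k/2-a_k\le s_n\le b_{k-1}/8,$$

so $\eta_n=a_k\ge\rho_n$. By (15), $\lambda_n\le a_k/\omega(a_k)\le Cb_k$. Lemma 5(ii) now shows that $t_n\not\to0$. □

In the next example, oscillation across the solution set pushes the iterates along it. A similar drift is known for gradient methods at the edge of stability [2]. Here it competes with the anchor.

**Proposition 14.** *There is a convex function $f$ on $\mathbb R^2$, with Lipschitz gradient and depending only on $\sigma$ and $\mu$, that has the following property. Assume* (R), *and let $\rho_n>0$ be nonincreasing. Run Algorithm 6 with $A=S=I$, $g=h_j=0$, $u=(0,1)$, $x_1=(1,1)$ and $\theta_n=0$. If $x_n\to P_\Gamma u$, then $\rho_n^2=o(\beta_n)$.*

*Proof.* Choose $3/\sigma\le L<M$ so that $[L,M]$ contains no reciprocal of a trial value. Then there is $c_0>0$ such that $|1-\lambda q|\ge c_0$ for all trial values $\lambda$ and all $q\in[L,M]$.

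Let $\zeta(0)=0$ and $\zeta'(d)=\min\{d,1\}$ for $d\ge0$. For $x=(s,t)$ put

$$f(x)=\tfrac L2s^2+(M-L)\big(\zeta(\|x\|)-t\big).$$

This function is convex, and its gradient

$$\nabla f(x)=(Ls,0)+(M-L)\Big(\frac x{\max\{1,\|x\|\}}-(0,1)\Big)$$

is $M$-Lipschitz. We have $\Gamma=\{0\}\times[1,\infty)$, so $P_\Gamma u=u$. Also $y_n=x_n$, and $\inf_n\lambda_n>0$ by Lemma 10(ii). By induction, $t_n\ge1$ and

$$\begin{aligned}
s_{n+1}&=(1-\beta_n)(1-\lambda_nq_n)s_n,\qquad q_n=L+\frac{M-L}{\|x_n\|}\in[L,M],\\
t_{n+1}-1&=(1-\beta_n)\Big(t_n-1+\frac{\lambda_n(M-L)s_n^2}{\|x_n\|(\|x_n\|+t_n)}\Big).
\end{aligned} \tag{16}$$

In particular, $s_n\ne0$ for all $n$.

Let $n$ be so large that $\beta_n\le\frac12$. Since $(0,t_n)\in\Gamma$, we have $\|\nabla f(x_n)\|\le M|s_n|$. There are two cases.

- If $|s_n|\le\rho_n/(\sigma M)^2$, the first trial passes (9). Then $|s_{n+1}|\ge|s_n|$, because $\sigma q_n\ge3$.
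- Otherwise $|s_{n+1}|\ge c_0\rho_n/(2\sigma^2M^2)$.

As $\rho_n$ is nonincreasing, induction gives $c_1>0$ such that $|s_n|\ge c_1\rho_n$ for all large $n$.

Now suppose that $x_n\to u$. By (16), there are $c_2>0$ and $N$ such that $t_{n+1}-1\ge(1-\beta_n)(t_n-1+c_2\rho_n^2)$ for $n\ge N$. Therefore

$$t_{n+1}-1\ge c_2\rho_n^2\sum_{k=N}^n\prod_{i=k}^n(1-\beta_i).$$

The left side tends to zero, so Lemma 5(i) gives $\rho_n^2=o(\beta_n)$. □

**Theorem 15.** *Let $\omega$ be a modulus and $\rho_n>0$. Algorithm 6 converges on $\mathcal P_\omega$ if*

$$\rho_n^2=o(\beta_n)\qquad\text{and}\qquad\beta_n=o\Big(\frac{\rho_n}{\omega(\rho_n)}\Big). \tag{17}$$

*If* (R) *holds and $\rho_n$ is nonincreasing, then* (17) *is also necessary, even for problems in $\mathbb R^2$ with $A=I$ and $g=0$.*

*Proof.* The linesearches stop by Lemma 10(i). Under the first condition the iterates are bounded, by Theorem 9. Lemma 10(i) and the second condition then give $\beta_n=o(\lambda_n)$, and Theorem 9 gives convergence. Necessity follows from Propositions 13 and 14. □

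Proposition 13 uses a nonlinear mapping $S$. We do not claim that the second condition in (17) is necessary on the subclass $S=I$.

**Corollary 16.** *Let $\rho_n>0$. Algorithm 6 converges on the whole class $\mathcal P$ if $\rho_n^2=o(\beta_n)$ and $\beta_n=O(\rho_n)$, in particular if $\rho_n=\beta_n$. If* (R) *holds and $\rho_n$ is nonincreasing, these two conditions are also necessary.*

*Proof.* Under the stated conditions, the iterates and all trial points are bounded. Suppose that $\lambda_n=O(\beta_n)$ along a subsequence. For large $n$ in it, the trial value $\lambda_n/\mu$ was rejected, at some points $y_n',w_n'$. Hence

$$\max\{\delta\|w_n'-y_n'\|,\rho_n\}<\frac{\lambda_n}\mu\|\nabla f(w_n')-\nabla f(y_n')\|.$$

This first gives $w_n'-y_n'\to0$. By uniform continuity, it then gives $\rho_n=o(\beta_n)$ along the subsequence, a contradiction. Thus $\beta_n=o(\lambda_n)$, and Theorem 9 applies.

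The first condition is necessary by Proposition 14. If the second fails, choose $n_1<n_2<\cdots$ with $\rho_{n_k}\le2^{-k}\beta_{n_k}$. Then

$$\omega(d)=\sum_k\frac{\min\{d,\rho_{n_k}\}}{\beta_{n_k}}$$

is a modulus with $\beta_{n_k}\omega(\rho_{n_k})\ge\rho_{n_k}$, and Proposition 13 applies. □

Finally we consider stepsizes fixed in advance. The following function is a smoothed maximum [13] of a chain of linear functions, in the spirit of the lower bounds in [12]. It is arranged so that each step overshoots one link of the chain and activates the next.

**Proposition 17.** *Let $\omega$ be a modulus and $L,\lambda_n>0$. Let $a_n>0$ be nonincreasing, with $a_n\le L\lambda_n\omega(a_n)$. Put $b=\inf_n(1-\beta_n)>0$. There is a convex, Fréchet differentiable function $f$ on $\ell^2$, minimized at $0$, such that*

$$\|\nabla f(x)-\nabla f(x')\|\le6b^{-2}L\,\omega(\|x-x'\|),\qquad x,x'\in\ell^2.$$

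*For a suitable $x_1$, the iterates $x_{n+1}=(1-\beta_n)(x_n-\lambda_n\nabla f(x_n))$ satisfy*

$$\|x_{n+1}\|^2\ge\frac14\sum_{k=1}^na_k^2\prod_{i=k}^n(1-\beta_i)^2\qquad\text{for all }n. \tag{18}$$

*Proof.* Let $\{e_n\}$ be the standard basis, and put

$$\eta_n=\frac{a_n}{\lambda_n},\qquad\kappa_n=\frac{ba_{n+1}}{2a_n}\le\frac b2,\qquad c_n=\frac{b^2\eta_na_n}2,\qquad p_n=\eta_n(e_n-\kappa_ne_{n+1}).$$

Note that $\eta_n\le L\omega(a_n)\le L\omega(a_1)$. With $\Delta=\{q:q_i\ge0,\ \sum_iq_i\le1\}$, define

$$f(x)=\max_{q\in\Delta}\sum_i\Big(q_i\langle p_i,x\rangle-\frac{c_i}2q_i^2\Big). \tag{19}$$

The set $\Delta$ is compact in the product topology. The sum is strictly concave on $\Delta$, and it is upper semicontinuous because $\langle p_i,x\rangle\to0$. So there is a unique maximizer $q(x)$. The function $f$ is convex, $f\ge0=f(0)$, and $p(x)=\sum_iq_i(x)p_i$ is a subgradient at $x$.

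*The modulus.* Let $d=\|x-x'\|>0$, $\xi=q(x)-q(x')$ and $X=\|p(x)-p(x')\|$. Adding the optimality conditions at $x$ and $x'$ gives $\sum_ic_i\xi_i^2\le Xd$. We also have

$$\sum_i\xi_i^2\le2,\qquad X^2\le\frac94\sum_i\eta_i^2\xi_i^2.$$

If $a_i\le d$, then $\eta_i\le L\omega(d)$. If $a_i>d$, then

$$\eta_i^2=\frac{2c_i}{b^2}\cdot\frac{\eta_i}{a_i}\le\frac{2c_i}{b^2}\cdot\frac{L\omega(d)}d.$$

Splitting the sum accordingly, we obtain

$$\tfrac49X^2\le2L^2\omega(d)^2+2b^{-2}L\omega(d)X,$$

and so $X\le6b^{-2}L\omega(d)$. Thus $p$ is a continuous selection of subgradients. Hence $f$ is Fréchet differentiable and $\nabla f=p$.

*The orbit.* Define $x_1=a_1e_1/2$ and $x_{n+1}=(1-\beta_n)(x_n-\lambda_np_n)$. Then

$$x_n=v_ne_n-\sum_{k<n}(a_k-v_k)\Big(\prod_{i=k}^{n-1}(1-\beta_i)\Big)e_k, \tag{20}$$

where $v_1=a_1/2$ and $v_{n+1}=(1-\beta_n)ba_{n+1}/2$. Hence $b^2a_n/2\le v_n\le a_n/2$, and (18) holds for this sequence.

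It remains to show that $\nabla f(x_n)=p_n$. From (20), $\langle p_n,x_n\rangle=\eta_nv_n\ge c_n$. Also $\langle p_k,x_n\rangle\le0$ for $k>n$ and for $k=n-1$. For $k\le n-2$, the coordinates $k$ and $k+1$ of $x_n$ are negative, and their ratio is

$$\frac{(1-\beta_k)(a_k-v_k)}{a_{k+1}-v_{k+1}}\ge\frac b2\ge\kappa_k.$$

So $\langle p_k,x_n\rangle\le0$ in this case too. The maximizer in (19) at $x_n$ therefore has $q_n=1$ and all other coordinates zero. This gives $\nabla f(x_n)=p_n$. □

**Theorem 18.** *Let $\omega$ be a modulus. Replace Step 3 of Algorithm 1 by the choice of prescribed stepsizes $\lambda_n\in(0,\sigma]$. The resulting method converges on $\mathcal P^{\rm gl}_\omega$ if*

$$\beta_n=o(\lambda_n)\qquad\text{and}\qquad\lambda_n=o\Big(\frac{\sqrt{\beta_n}}{\omega(\sqrt{\beta_n})}\Big). \tag{21}$$

*If* (R) *holds and $\lambda_n$ is nonincreasing, then* (21) *is also necessary, even for iteration* (2) *in $\ell^2$ with $g=0$.*

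*Proof.* Assume (21), and put $q_n=L\lambda_n\omega(\sqrt{\beta_n})/\sqrt{\beta_n}\to0$. By (6),

$$\lambda_n\|\nabla f(w_n)-\nabla f(y_n)\|\le q_n\max\{\|w_n-y_n\|,\sqrt{\beta_n}\}.$$

So (9) holds for large $n$ with $\rho_n=q_n\sqrt{\beta_n}$, and Theorem 9 gives convergence.

For necessity take $A=S=I$, $g=h_j=0$ and $\theta_n=0$. Suppose first that $\lambda_{n_k}\le C\beta_{n_k}$ along a subsequence. Let $f$ depend on one coordinate $t$, with derivative $P_{[-1,1]}(t)$, and let that coordinate of $u$ be $1$. This problem lies in $\mathcal P_\omega^{\rm gl}$ by (6), and its solutions have $t=0$. The iterates satisfy (7), and $\lambda_n\le C\beta_{n_k}$ for $n\ge n_k$. Hence $t_n\not\to0$ by Lemma 5(ii).

Suppose next that the second condition fails. Then, for some $L$, the inequality $\sqrt{\beta_n}\le L\lambda_n\omega(\sqrt{\beta_n})$ holds for infinitely many $n$. Put

$$a_n=\max\{a\in[0,1]:a\le L\lambda_n\omega(a)\}.$$

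This sequence is nonincreasing, and $a_n^2\ge\beta_n$ infinitely often. In particular, every $a_n$ is positive. Apply Proposition 17 with $u=0$, so that $P_\Gamma u=0$. By (18) and Lemma 5(i), there is $c>0$ with $\|x_{n+1}\|^2\ge ca_n^2/\beta_n$ for large $n$. Therefore $x_n\not\to0$. □

For example, take $\beta_n=1/(2n+3)$ and Hölder gradients, $\omega(d)=d^\nu$ with $0<\nu<1$. For $a\ge0$, Theorems 15 and 18 give the following exact ranges.

| Rule | Class | Convergence holds exactly when |
|---|---|---|
| Test (9) with $\rho_n=n^{-a}$ | $\mathcal P_\omega$ | $\frac12<a<\frac1{1-\nu}$ |
| Prescribed $\lambda_n=\sigma n^{-a}$ | $\mathcal P^{\rm gl}_\omega$ | $\frac{1-\nu}2<a<1$ |

## 4. EXAMPLES

Both examples are planar, have $\frac12$-Hölder gradients, and use the weights $\beta_n=1/(2n+3)$ of [1]. The first shows that the failure of Algorithm 1 need not depend on a special starting point or on the absence of inertia.

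**Example 19.** In (12) take

$$f(s,t)=\tfrac23|s|^{3/2},\qquad S(s,t)=(-\sin s,\,t).$$

Then $\psi(s)=(s-\sin s)/2$ and $\Gamma=\{0\}$. Let $u=(u',u'')$ with $u'u''\ne0$. *For all $\sigma,\mu,\delta$, all starting points and all admissible $\theta_n$, Algorithm 1 converges to $(0,u'')\notin\Gamma$.*

Let $\eta_n$ be the first coordinate of $y_n$. If $\eta_n=0$, the first trial is accepted and $w_n=y_n$. If $\eta_n\ne0$, the test reads

$$|\phi'(\eta_n-\lambda\phi'(\eta_n))-\phi'(\eta_n)|\le\delta|\phi'(\eta_n)|.$$

It holds for small $\lambda$. It also prevents the first coordinate from reaching or crossing zero, so $\lambda_n<|\eta_n|^{1/2}$. In both cases the first coordinate of $w_n$ has absolute value at most $|\eta_n|$.

Since $|\psi(s)|\le\frac23|s|$, we get

$$|s_{n+1}|\le\beta_n|u'|+\tfrac23(|s_n|+\epsilon_n),$$

and hence $s_n=O(\beta_n)$. Since $|\psi(s)|\le|s|^3/12$, it follows that $\eta_n=O(\beta_n^3)$ and $s_{n+1}=\beta_nu'+O(\beta_n^3)$.

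The first coordinate of $u_n$ is therefore $\beta_n(u'+o(1))$. So $\eta_n\ne0$ for large $n$, and $\lambda_n=O(\beta_n^{3/2})$. The iterates are bounded by Theorem 9, and thus

$$t_{n+1}=\beta_nu''+(1-\beta_n)t_n+o(\beta_n).$$

Lemma 3 gives $t_n\to u''$. By contrast, Algorithm 6 with $\rho_n=\beta_n$ converges to $0$.

The second example sits at the upper stepsize threshold in (21). The iterates converge to a solution, but not to the one nearest the anchor.

**Example 20.** Let $\zeta(0)=0$ and $\zeta'(d)=\min\{\sqrt d,1\}$. For $x=(s,t)$ put

$$f(x)=\zeta(\|x\|_{3/2})-t.$$

This function is convex, and

$$\nabla f(x)=J\Big(\frac{x}{\max\{1,\|x\|_{3/2}\}}\Big)-(0,1),$$

where $J$ takes the signed square root of each coordinate. The gradient is globally $\frac12$-Hölder, and the minimizers form the ray $\{0\}\times[1,\infty)$.

Apply (2) with $g=0$, $u=(0,1)$, $x_1=(\frac1{10},1)$ and $\lambda_n=\beta_n^{1/4}$. *Although $u$ is itself a minimizer, $x_n\to(0,t^*)$, where $t^*\approx1.037$ is the positive root of $24t^3(t-1)=1$.*

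Put $N_n=\|x_n\|_{3/2}$ and $r_n=4N_n|s_n|/\lambda_n^2$. As long as $t_n\ge1$ and $r_n\le4$, the iteration gives

$$|s_{n+1}|=(1-\beta_n)\frac{\lambda_n^2}{4N_n}(2\sqrt{r_n}-r_n),\qquad t_{n+1}-1=(1-\beta_n)(t_n-1+D_n),$$

where

$$D_n=\lambda_n\big(1-(1-X_n)^{1/3}\big),\qquad X_n=\frac{r_n^{3/2}\lambda_n^3}{8N_n^3}.$$

Consequently

$$r_{n+1}=q_n(2\sqrt{r_n}-r_n),\qquad q_n=(1-\beta_n)\sqrt{1+2\beta_n}\,\frac{N_{n+1}}{N_n}.$$

We claim that $1\le t_n\le\frac32$, $|s_n|\le\frac14$ and $\frac14\le r_n\le2$ for all $n$. These bounds hold for $n=1$. If they hold for $n$, then $0\le D_n\le\lambda_nX_n\le\beta_n/2$ and $\frac34\le2\sqrt{r_n}-r_n\le1$. This gives the bounds on $t_{n+1}$ and $s_{n+1}$. Then $N_n,N_{n+1}\in[1,\frac74]$, so $q_n\in[\frac25,\frac74]$, which gives the bound on $r_{n+1}$.

It follows that $s_n\to0$, $t_{n+1}-t_n\to0$ and $q_n\to1$. For $r\in[\frac14,2]$,

$$|2\sqrt r-r-1|=(1-\sqrt r)^2\le\tfrac13|r-1|.$$

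Hence $r_n\to1$, and

$$t_{n+1}=t_n+\beta_n\Big(1-t_n+\frac1{24t_n^3}\Big)+o(\beta_n).$$

The function in parentheses vanishes at $t^*$, and its derivative lies in $[-\frac98,-1]$ on $[1,\infty)$. Thus $|t_{n+1}-t^*|\le(1-\beta_n)|t_n-t^*|+o(\beta_n)$, and $t_n\to t^*$ by Lemma 3.
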